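# Gaussian Rigidity of the Itô-Taylor Density Expansion for Recurrent Elliptic Diffusions on $\mathbb R^m$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Itô-Taylor expansion of a transition density is known to be accurate when its order is fixed and the sampling interval shrinks. We ask which diffusions permit the opposite limit, in which the interval is fixed and the order grows. For time-homogeneous recurrent diffusions on $\mathbb R^m$ with smooth coefficients and a positive definite diffusion matrix, the answer is complete. The expansion converges at every initial state, uniformly or in $L^1$ and for some sampling interval, if and only if the diffusion matrix is constant and the drift is affine. Recurrence cannot be dropped, since there are transient non-Gaussian models whose expansions converge for every sampling interval. For the CIR, Heston and GARCH models, the expansion diverges at almost every sampling interval and terminal state. For the scalar Ornstein-Uhlenbeck model with mean reversion $\kappa>0$, the threshold for convergence in $L^1$ is $\kappa\Delta=0.628\ldots$

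## 1 Introduction

Likelihood inference for a discretely observed diffusion needs a transition density, which is seldom explicit. Aït-Sahalia (2002; 2008) began the use of closed-form expansions in its place. Yang, Chen and Wan (2017) obtained an especially simple one by smoothing the Dirac delta function with a Gaussian kernel and iterating the Itô-Dynkin formula $J$ times. They prove convergence for fixed, sufficiently large $J$ as the sampling interval $\Delta$ tends to zero. Their experiments also show errors that decrease with $J$ at fixed $\Delta$.

In applications the data fix $\Delta$, and only $J$ can be increased. We therefore ask what convergence as $J\to\infty$ implies about the diffusion. The answer has three parts.

First, for smooth elliptic models there is a dichotomy at each initial state. Either the expansion converges for all small $\Delta$, or the norms of its terms grow faster than any geometric sequence along a subsequence, for every $\Delta$ and every Gaussian mollifier. An explicit condition on the volatility forces the second alternative.

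Second, we prove our main result. Among smooth, elliptic, time-homogeneous, recurrent diffusions on $\mathbb R^m$, only the Gaussian ones have a convergent expansion at every state. We assume no analyticity, reversibility or growth bound. The main difficulty is that non-Gaussian convergent models exist, with drifts that have complex poles. We must show that such poles are incompatible with recurrence.

Third, we prove convergence to the true density for Gaussian models, under a sharp bound on $\Delta$, and for a family of transient non-Gaussian models, for every $\Delta$.

The closest earlier work is Kristensen, Lee and Mele (2023). They give sufficient conditions for fixed-$\Delta$ convergence of expansions of smooth moments, and warn that density expansions can be expected to become unstable at high order. We identify the recurrent models for which this happens, and the exceptions. Kimmel (2008) finds scalar models whose moments are analytic in time, and Lewis and Pirjol (2021) prove divergence of a SABR price expansion. Nguyen (2026) develops the fixed-order statistical theory. For Schrödinger operators, Slobodenyuk (1998) gives potentials whose heat expansions converge at special integer couplings, and Iliev (2005) characterizes finite heat expansions on the line. Zhang (2026) characterizes Gaussian laws by an analyticity property in an estimation problem.

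Several of our tools are borrowed. The leading-coefficient arguments are formal versions of the theorem of Marcinkiewicz (1939). Lemmas 5 and 6 adapt the analysis of poles in Duistermaat and Grünbaum (1986), Chalykh, Feigin and Veselov (1999), and Berest and Veselov (2000). Lemma 7 is modeled on Kelly's proof of the Sylvester-Gallai theorem. Lemma 8 uses the covering surfaces of Nevanlinna (1932), which Eremenko, Gabrielov and Shapiro (2008) applied to zeros of eigenfunctions. Lemma 10 uses the duality of Donsker and Varadhan (1975).

Section 2 states the classification, Section 3 treats convergent models, and Section 4 applies the results to standard examples. Section 5 concludes. The Appendix contains the assumptions and proofs.

We write $\nabla^2$ for the Laplacian, $\phi(\cdot;\Sigma)$ for the $N(0,\Sigma)$ density, and $Z$ for a standard normal vector. On $\mathbb C^m$, the product $z\cdot z'$ is bilinear and $|z|$ is the Hermitian norm. The part of a polynomial $Q_N$ that is homogeneous of degree $k$ is $Q_{N,k}$, and $\|Q_{N,k}\|=\max_{|z|=1}|Q_{N,k}(z)|$. We set $0^0=1$. Constants $C$ may change between occurrences.

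## 2 The Itô-Taylor Expansion at a Fixed Sampling Interval

### 2.1 The Model

Let
$$dX(t)=\mu(t,X(t))\,dt+\sigma(t,X(t))\,dB(t)$$
be a diffusion on $D\subset\mathbb R^m$, with diffusion matrix $\nu=\sigma\sigma^\top$ and generator $\mathcal L$. Assumption A.1, smoothness and ellipticity, holds throughout.

Fix $(t,x)$ and $t'=t+\Delta$. A *mollifier* is given by a vector $\mu_0$ and a positive definite matrix $\nu_0$ through
$$G(s,y)=\phi\big(x'-y-(t'-s)\mu_0;\,(t'-s)\nu_0\big).$$
The expansion of the transition density $p$ is
$$p^{(J)}=\sum_{N=0}^J T_N,\qquad T_N(x')=\frac{\Delta^N}{N!}(\partial_s+\mathcal L)^NG(s,y)\Big|_{s=t,\,y=x}.$$
The choice $\mu_0=0$, $\nu_0=\nu(t,x)$ of Yang, Chen and Wan (2017) is called *standard*. Norms of $T_N$ and $p^{(J)}$ are taken over $x'\in\mathbb R^m$.

Put
$$M_N(\xi)=\frac1{N!}(\partial_t+\mathcal L)^Ne^{\xi\cdot(y-x)}\Big|_{y=x},\qquad \ell(\xi)=\xi\cdot\mu_0+\tfrac12\xi^\top\nu_0\xi,$$
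and define the formal series
$$M=\sum_N s^NM_N,\qquad W=e^{-s\ell}M=\sum_N s^NW_N.$$
Thus $M$ is the formal moment generating function of the increment. Both $M_N$ and $W_N$ are polynomials of degree at most $2N$.

**Definition.** The model is *tame* at $(t,x)$ if there is a $C$ with $|M_N(\xi)|\le C^{N+1}e^{C|\xi|^2}$ for all $N$ and all $\xi\in\mathbb C^m$.

### 2.2 Heuristic Idea

The term $T_N$ is obtained from $W_N$ by replacing monomials with Hermite functions. In degree $k$ this multiplies sizes by roughly $\sqrt{k!}$. For $m=1$ and the standard mollifier, the leading term of $W_{2j}$ is $(\nu\nu'\xi^3/4)^j/j!$. Since $\sqrt{(3j)!}/j!$ outgrows every geometric sequence, convergence should force $\nu'=0$.

Now let $\nu=1$ and $\mu=h'/h$. For small $s$ and fixed $s\xi$, we have $W\approx h(x+s\xi)/h(x)$. So $h$ should be entire of order at most two. If $h$ has no complex zeros, then $\log h$ is quadratic and the model is Gaussian.

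Zeros can occur, as $h=\cosh^n$ will show. For $m=1$ we exclude them by viewing the scale function of a recurrent diffusion as a covering map. For $m>1$ we show that the singularities of an associated potential lie on parallel or orthogonal hyperplanes, and that any such hyperplane splits off a scalar diffusion.

### 2.3 The Convergence of the Expansion

**Theorem 1.** *Suppose Assumption A.1 holds, and fix $(t,x)$.*

*(a) If the model is not tame there, then for every $\Delta>0$ and every mollifier,*
$$\limsup_N\|T_N\|_1^{1/N}=\limsup_N\|T_N\|_\infty^{1/N}=\infty.$$

*(b) If it is tame there, the standard expansion satisfies*
$$\|T_N\|_1+\Delta^{m/2}\|T_N\|_\infty\le C^{N+1}\Delta^{N/4}\qquad(0<\Delta\le1).$$
*For small $\Delta$ it converges in both norms to a real analytic function of $x'$.*

The role of the volatility is described by three forms in $\xi$, with gradients taken in the state variable:
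$$\gamma_1=\tfrac12\xi^\top\nu\xi,\qquad \gamma_2=\tfrac12\xi^\top\nu\nabla\gamma_1,\qquad \gamma_3=\tfrac13\xi^\top\nu\nabla\gamma_2+\tfrac16\nabla\gamma_1^\top\nu\nabla\gamma_1.$$

**Theorem 2.** *Suppose Assumption A.1 holds. If $\gamma_2$ or $\gamma_3$ is a nonzero form at $(t,x)$, the model is not tame there. Moreover, the standard expansion then satisfies*
$$\limsup_{N\to\infty}\frac{\log|T_N(x')|}{N\log N}\ge\frac14\quad\text{for almost every }(\Delta,x')\in(0,\infty)\times\mathbb R^m.$$
*If $\gamma_2$ and $\gamma_3$ vanish at $(t,x)$ for all $x\in D$, then $\nu(t,\cdot)$ is constant.*

We can now state the main result.

**Theorem 3.** *Suppose Assumptions A.1-A.3 hold, so that $X$ is a smooth, elliptic, time-homogeneous, recurrent diffusion on $\mathbb R^m$. The following are equivalent.*

*(i) For each $x$, there are $\Delta>0$ and a mollifier for which $(p^{(J)})_{J\ge0}$ is bounded in $L^1$ or in $L^\infty$.*

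*(ii) For each $x$ and all small $\Delta$, the standard expansion converges to $p$, uniformly and in $L^1$.*

*(iii) The matrix $\nu$ is constant and $\mu$ is affine.*

*If $\mu$ and $\nu$ are real analytic and (iii) fails, then the divergence in Theorem 1(a) occurs at almost every $x$.*

**Remark 1.** If $D\ne\mathbb R^m$ and $p$ is extended by zero, then (ii) always fails. By Theorem 1, the limit would be real analytic and would vanish on an open set.

**Remark 2.** Yang, Chen and Wan (2019) regroup the expansion by powers of $\Delta^{1/2}$. For the standard mollifier, the $l$-th term is then built from $\sum_{2N-k=l}W_{N,k}$. Since $k\le3N/2$, this polynomial has degree at most $3l$, and $l/2\le N\le2l$. Lemma 1 and the proof of Theorem 1 show that the regrouped terms are geometrically bounded exactly when the model is tame. Regrouping therefore produces no further convergent models.

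## 3 Convergent Expansions

Let $c_*=0.628\ldots$ be the positive root of $e^{2c}=1+4c$.

**Theorem 4.** *Use the standard mollifier and any initial state.*

*(a) Let $\nu$ be constant and positive definite, and let $\mu(t,y)=b(t)+Ay$ with $b$ a polynomial. If $\Delta\|\nu^{-1/2}A\nu^{1/2}\|<c_*$ in operator norm, then $p^{(J)}\to p$ geometrically fast, uniformly and in $L^1$. If $A$ has a real eigenvalue $-\kappa$ with $\kappa\Delta>c_*$, then $\|T_N\|_1$ is unbounded.*

*(b) Let $dX=\theta\tanh(X)\,dt+dB$ on $\mathbb R$. If $\theta\in\{0,1,2,\dots\}$, then $p^{(J)}\to p$ uniformly and in $L^1$ for every $\Delta>0$. For all other real $\theta$, the model is tame at no state.*

The models in (b) with $\theta\ge1$ are transient, so recurrence is needed in Theorem 3. The case $\theta=1$ is the drift of Beneš (1981). The integer condition parallels Slobodenyuk's examples.

## 4 Examples

We return to the models used by Yang, Chen and Wan (2017).

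**CIR, Heston and GARCH models.** Each has a positive coordinate $y$ with variance $\sigma^2y^{2\beta}$, where $\beta\in\{1/2,1\}$. In the bivariate models we take $|\rho|<1$. At the unit vector of that coordinate, $\gamma_2=\beta\sigma^4y^{4\beta-1}/2\ne0$. So Theorem 2 gives divergence at every state.

**Ornstein-Uhlenbeck model.** By Theorem 4(a), the expansion converges when $\kappa\Delta<c_*$ and diverges in $L^1$ when $\kappa\Delta>c_*$.

**Bivariate Ornstein-Uhlenbeck models.** Their parameters give $\nu=I$ and $-A=\begin{pmatrix}5&0\\1&10\end{pmatrix}$. Since $\sqrt{126}/52<c_*<10/12$, the expansion converges for daily and weekly data and diverges in $L^1$ for monthly data. This holds with or without the linear time trend.

## 5 Conclusion

For smooth, elliptic, time-homogeneous, recurrent diffusions on $\mathbb R^m$, convergence of the Itô-Taylor density expansion in its order, at every state, characterizes Gaussian dynamics. Fixed-order accuracy as $\Delta\to0$ is unaffected. We have not classified the transient convergent models.

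## A The Assumptions and Proofs

### A.1 The Assumptions

**Assumption A.1.** $D$ is a product of open intervals, $\mu$ and $\nu$ are $C^\infty$, and $\nu$ is positive definite at each point.

**Assumption A.2.** $D=\mathbb R^m$, and the coefficients do not depend on time.

**Assumption A.3.** From every initial state, $X$ almost surely does not explode and visits every ball at arbitrarily large times.

Let $P_s$ be the transition semigroup. We use two standard consequences of these assumptions.

- Excessive functions are constant (Getoor, 1980). This covers measurable $\varphi:\mathbb R^m\to[0,\infty]$ with $P_s\varphi=\varphi$ for all $s$, and smooth $\varphi>0$ with $\mathcal L\varphi\le0$.
- For $m=1$, the scale function maps $\mathbb R$ onto $\mathbb R$.

### A.2 Technical Lemmas

**Lemma 1.** *For polynomials $Q_N$ of degree at most $3N$, the following bounds are equivalent, each for some $C$:*

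*(a) $|Q_N(z)|\le C^{N+1}e^{C|z|^2}$ on $\mathbb C^m$;*

*(b) the same bound on $\mathbb R^m$;*

*(c) $\|Q_{N,k}\|\le C^{N+1}k^{-k/2}$ for all $k$.*

*They imply $\sum_k|\mathbb E\,Q_{N,k}(z+iY)|\le C^{N+1}e^{C|z|^2}$ on $\mathbb C^m$, for any fixed Gaussian vector $Y$.*

*Proof.* Clearly (a) implies (b). By Bernstein's inequality, a polynomial of degree $d$ bounded by one on $[-R,R]$ is bounded by $(1+\sqrt2)^d$ on the disc of radius $R$. Apply this in each variable and use Cauchy's estimate. Then (b) gives $\|Q_{N,k}\|\le C^{N+1}e^{CR^2}R^{-k}$, and $R^2=k\le3N$ gives (c).

Next, (c) implies (a), because $\sum_k|z|^k/\sqrt{k!}\le\sqrt2\,e^{|z|^2}$. The last claim follows in the same way from $\mathbb E|z+iY|^k\le2^k|z|^k+C^kk^{k/2}$. ∎

We call such sequences tame. By (a), $M$ is tame if and only if $W$ is, since $|\ell|^N/N!\le e^{|\ell|}$.

**Lemma 2.** *Let $g\not\equiv0$ be entire on $\mathbb C^m$, with $|g|\le Ce^{C|z|^2}$.*

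*(a) For $r\ge1$, the mean of $|\nabla g/g|$ over $\{|z|\le r\}$ is $O(r)$.*

*(b) If $f$ is entire and $|fg|\le Ke^{C|z|^2}$, then $|f|\le Ke^{C'(1+|z|^2)}$, where $C'$ depends only on $C$ and $g$.*

*Proof.* The function $u=\log|g|$ is subharmonic, so its means over centered balls increase with the radius. Together with $u\le C(1+|z|^2)$, this shows that the mean of $|u|$ over $\{|z|\le r\}$ is $O(r^2)$.

The Riesz decomposition gives $\int_{|z|\le1}|\nabla u|\le C\int_{|z|\le2}|u|$ for every subharmonic $u$. Rescaling proves (a). For (b), apply the sub-mean inequality to $\log|f|=\log|fg|-u$ on the ball with center $z$ and radius $1+|z|$. ∎

For the rest of this subsection, Assumptions A.1 and A.2 hold and $\nu=I$. Put $v=y-x$ and
$$E_x(y)=\exp\int_0^1v\cdot\mu(x+\tau v)\,d\tau.$$
Replace $\mu$ by its Taylor series at $x$. Let $a=\sum_js^ja_j(v)$, with $a_0(0)=1$, be the formal power series for which $\phi(v;sI)\,a$ solves the forward equation. Equivalently,
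$$s\partial_sa+v\cdot(\nabla a-\mu a)=s\big(\tfrac12\nabla^2a-\operatorname{div}(\mu a)\big).\tag{1}$$
These are Hadamard's transport equations. The series $a_0$ is the Taylor series of $E_x$. Each later $a_j/a_0$ is determined because $j+v\cdot\nabla$ is invertible on formal series.

**Lemma 3.** *If the model is tame at $x$, each $a_j$ is entire and $|a_j(v)|\le C^{j+1}e^{C|v|^2}$.*

*Proof.* For a formal series $f(v)$, define $\Phi(f)=\mathbb E[f(\sqrt sZ)\,a(s,\sqrt sZ)]$ term by term. For expectations at $v=\sqrt sZ$ we have
$$\partial_s\mathbb Eg=\mathbb E(\partial_sg+\tfrac12\nabla^2g),\qquad \mathbb E(v\cdot F)=s\,\mathbb E\operatorname{div}F.$$
These identities and (1) give $\partial_s\Phi(f)=\Phi(\mathcal Lf)$. Since $\Phi(f)=f(0)$ at $s=0$, it follows that $M=\Phi(e^{\xi\cdot v})$.

Completing the square gives, for the standard mollifier,
$$W(s,\xi)=\tilde a(s,s\xi),\qquad \tilde a=e^{s\nabla^2/2}a=\sum_js^j\tilde a_j.$$
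So the degree-$k$ part of $\tilde a_j$ is $W_{j+k,k}$. By Lemma 1(c), $\tilde a_j$ is entire and bounded by $C^{j+1}e^{C|v|^2}$. Finally,
$$a_j=\sum_{i=0}^j\frac{(-\nabla^2/2)^i}{i!}\tilde a_{j-i}.$$
Cauchy's estimate on a polydisc of radius $\sqrt i$ bounds each summand by $C^{j+1}e^{C|v|^2}$. ∎

Lemmas 4-7 and 9 assume the following.

**(H)** There is a set $O\subset\mathbb R^m$, containing $0$ and not Lebesgue null, such that for each $x\in O$ the model is tame at $x$ and $E_x(y)=a_0(y-x)$ on $\mathbb R^m$.

Under (H), each $E_x$ with $x\in O$ extends to an entire function that is positive on $\mathbb R^m$. Write $h=E_0$.

**Lemma 4.** *For $x\in O$ we have $E_x=he^{g_x}$, with $g_x$ a real polynomial of degree at most two. Moreover, $\beta=\mu-\nabla\log h$ is a polynomial field of degree at most two, and*
$$y\cdot\beta=0,\qquad -x\cdot\beta=(y-x)\cdot\nabla g_x.\tag{2}$$

*Proof.* The definition of $E_x$ gives
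$$(y-x)\cdot\mu=(y-x)\cdot\nabla E_x/E_x.\tag{3}$$
Using $m+1$ affinely independent points of $O$, we see that $\mu$ is meromorphic on $\mathbb C^m$ with at most simple poles.

Let $\Gamma$ be an irreducible component of the zero set of one of the $E_x$. It has no real points. Near a generic point write $\Gamma=\{f=0\}$ with $\nabla f\ne0$, and let $n(x)\ge0$ be the order of $E_x$ along $\Gamma$. By (3),
$$(y-x)\cdot(f\mu)=n(x)\,(y-x)\cdot\nabla f\quad\text{on }\Gamma.$$
Some level set $\{n(x)=n_0\}$ spans $\mathbb R^m$ affinely, so $f\mu=n_0\nabla f$ on $\Gamma$.

For real $x$, the function $(y-x)\cdot\nabla f$ cannot vanish identically on $\Gamma$. Otherwise $\Gamma$ would contain part of a complex line through $x$, hence the whole line, and hence $x$. Therefore $n(x)=n_0$ for all $x\in O$.

Thus $E_x/h$ is entire and has no zeros. By Lemma 2(b) and the Borel-Carathéodory inequality, its logarithm is a polynomial of degree at most two. Since $g_0=0$, equation (3) now gives (2), and (2) bounds the degree of $\beta$. ∎

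Define the potential
$$U=\tfrac12(\operatorname{div}\mu+\mu\cdot\mu)=V+\tfrac12(\operatorname{div}\beta+\beta\cdot\beta),\qquad V=\frac{\nabla^2h}{2h}+\beta\cdot\frac{\nabla h}h.$$
Apply Lemma 2(a) to $h$ and to its nonzero first derivatives, writing $\partial_j^2h/h=(\partial_j^2h/\partial_jh)(\partial_jh/h)$. The Cauchy-Schwarz inequality gives
$$\text{the mean of }|V|^{1/2}\text{ over the centered polydisc of radius }r\text{ is }O(r^{3/2}).\tag{4}$$

For $x\in O$, put $b=a/h$ and $K=\phi(v;sI)\,b$. The forward equation, continued to $\mathbb C^m$, becomes
$$\partial_sK=\tfrac12(\nabla-\beta)^2K-UK.\tag{5}$$
Write $\log b=g_x+\sum_{j\ge1}s^j\lambda_j$. Each $\lambda_j$ is meromorphic, with poles contained in $\{h=0\}$. With $\omega_0=\nabla g_x-\beta$ and $\omega_j=\nabla\lambda_j$ for $j\ge1$, equation (5) gives
$$(j+v\cdot\nabla)\lambda_j=\tfrac12\sum_{i+k=j-1}\omega_i\cdot\omega_k+\tfrac12\operatorname{div}\omega_{j-1}-U\,1_{\{j=1\}}.\tag{6}$$

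**Lemma 5.** *The poles of $U$ form a locally finite family of hyperplanes $\{\alpha\cdot y=c\}$, with $\alpha$ a real unit vector and $c\notin\mathbb R$. The family is closed under complex conjugation. Along each member, $h$ vanishes to some order $n\ge2$, and*
$$U^\circ=U-\frac{n(n-1)}{2(\alpha\cdot y-c)^2}$$
*has no pole.*

*Proof.* On a complex line $r\mapsto x+rv$ with $x\in O$, the left side of (6) for $j=1$ is the derivative of the meromorphic function $r\lambda_1$. The right side is a polynomial minus $U$. So $U$ has no residues on such a line.

Let $\Gamma=\{f=0\}$ be a component of $\{h=0\}$ of multiplicity $n$, near a generic point $y$. The function $\eta=f^2U$ is holomorphic there and equals $\frac12n(n-1)\nabla f\cdot\nabla f$ on $\Gamma$. The residue of $U$ in a transverse direction $v$ is
$$\frac{\partial_v\eta\,\partial_vf-\eta\,\partial_v^2f}{(\partial_vf)^3}.$$
No nonzero polynomial vanishes on the set of directions $y-O$. Hence
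$$\partial_v\eta\,\partial_vf=\eta\,\partial_v^2f\quad\text{on }\Gamma,\text{ for all }v\in\mathbb C^m.\tag{7}$$

If $\eta\equiv0$ on $\Gamma$, then (7) gives $\nabla\eta=0$ there, so $U$ has no pole along $\Gamma$. Otherwise $n\ge2$, and $\partial_v^2f=0$ for all tangent $v$, so $\Gamma$ is a hyperplane. It has no real points, so it has the stated form. Taking $f=\alpha\cdot y-c$ in (7) gives $\nabla\eta=0$ on $\Gamma$, which is the claim about $U^\circ$. The family is closed under conjugation because $U$ is real on $\mathbb R^m$. ∎

We call these hyperplanes *polar*. On any polydisc, $U$ minus the finitely many relevant double-pole terms is holomorphic.

**Lemma 6.** *(a) Suppose $\Pi=\{y_1=c\}$ is polar. Then $\partial_1U^\circ=0$ on $\Pi$. Also $\beta_1=0$ and $\partial_1\beta=0$ everywhere.*

*(b) If $m=1$, all residues of $h^{-2}$ vanish.*

*Proof.* In (b), let $c$ be any zero of $h$, of order $n\ge1$. By Lemma 5 and its proof, $U^\circ$ is holomorphic at $c$ in this case too.

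Write $y=(y_1,y')$ and $u=y_1-c$. Let $\chi=\int_c^{y_1}\beta_1\,dy_1$, and put $\tilde K=e^{-\chi}K$ and $\tilde\beta=\beta-\nabla\chi$. Then $\tilde\beta_1=0$, and (5) becomes
$$\partial_u^2\tilde K-\frac{n(n-1)}{u^2}\tilde K=\sum_{i\ge0}u^i\mathcal T_i\tilde K,\qquad \sum_iu^i\mathcal T_i=2\partial_s-(\nabla'-\tilde\beta')^2+2U^\circ.$$

Work on a small polydisc in $\Pi$ where $h/u^n\ne0$. Expand $\tilde K=\sum_{k\ge k_0}K_ku^k$ with $K_{k_0}\ne0$. Each $K_k$ is $\phi(v;sI)|_{u=0}$ times a formal Laurent series in $s$, with finitely many negative powers and coefficients holomorphic in $y'$. Call the highest power of $1/s$ in that series its *order*.

We have $k_0\ge-n$ because the $a_j$ are entire. We have $k_0\le0$ because $b|_{s=0}=e^{g_x}$ has no zeros and the Gaussian factor is invertible as a power series in $u$. The coefficients satisfy
$$d_kK_k=\sum_{i\ge0}\mathcal T_iK_{k-2-i},\qquad d_k=(k-n)(k+n-1).$$
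So $k_0=1-n$. Solving up to $k=n$, where $d_n=0$, gives
$$\sum\frac{\mathcal T_{i_l}\cdots\mathcal T_{i_1}K_{1-n}}{d_{k_1}\cdots d_{k_{l-1}}}=0.\tag{8}$$
The sum is over words with $\sum_r(i_r+2)=2n-1$, and $k_r=1-n+\sum_{q\le r}(i_q+2)$. Every $d_{k_r}$ in (8) is negative.

(a) The operator $\mathcal T_0$ raises the order by two and multiplies the leading coefficient by $(c-x_1)^2\ne0$. For $i\ge1$, $\mathcal T_i$ is a differential operator of order at most one in $y'$, so it raises the order by at most one. The first-order part of $\mathcal T_1$ is $2\sum_{j\ge2}\Omega_j\partial_j$, where $\Omega_j=\partial_1\beta_j-\partial_j\beta_1$.

In each word, $\sum_ri_r$ is odd. If it is at least three, the word raises the order by at most $2n-5$. The remaining words contain one $\mathcal T_1$ and $n-2$ copies of $\mathcal T_0$. Their weights all have the same sign, so they cannot cancel.

The terms of (8) that raise the order by $2n-3$ therefore give $\sum_j\Omega_j(y_j-x_j)=0$ on $\Pi$. Varying $x\in O$ gives $\Omega_j=0$ on $\Pi$. A real affine function that vanishes on $\Pi$ is zero, since $c\notin\mathbb R$. So $\Omega_j\equiv0$.

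Now $\mathcal T_1$ is multiplication by $2\partial_1U^\circ|_\Pi$. The terms that raise the order by $2n-4$ show that this function vanishes. Finally, differentiating $y\cdot\beta=0$ in $y_1$ and using $\Omega_j=0$ gives $(1+y\cdot\nabla)\beta_1=0$. Hence $\beta_1=0$ and $\partial_1\beta=0$.

(b) Here $\beta=0$, and (8) reads $P(\partial_s)K_{1-n}=0$ for a polynomial $P$ with constant coefficients. Since $\partial_s$ raises the order by exactly two, $P=0$.

The same recursion with $\partial_s$ replaced by zero can therefore be continued past $k=n$. It gives a Laurent solution $\tilde h=u^{1-n}+\cdots$ of $\tilde h''=2U\tilde h$, which converges because the singular point is regular. The function $h$ is an independent solution. So $(\tilde h/h)'$ is a nonzero multiple of $h^{-2}$, and the residue vanishes. ∎

By rotating coordinates, Lemma 6(a) applies to every polar hyperplane.

**Lemma 7.** *The normals of any two polar hyperplanes are parallel or orthogonal. If $\Pi=\{y_1=c\}$ is polar, then $U(y)=U_1(y_1)+U_2(y')$.*

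*Proof.* Suppose two normals are oblique, and let $P$ be the real plane they span. The polar hyperplanes with normal in $P$ cut $P+iP$ in a locally finite family of complex lines. Among the points where two of them with oblique normals cross, choose $\zeta$ with the least norm.

Take a hyperplane of this family through $\zeta$, with normal $\alpha$. Write the normals of the others through $\zeta$ as $\alpha\cos\theta_k+\alpha^\perp\sin\theta_k$, with $0<\theta_k<\pi$. On the first hyperplane, their defining functions equal $\tau\sin\theta_k$, where $\tau=\alpha^\perp\cdot(y-\zeta)$. Near a generic point of their common intersection, the coefficient of $\tau^{-3}$ in the identity $\partial_\alpha U^\circ=0$ gives
$$\sum_kn_k(n_k-1)\frac{\cos\theta_k}{\sin^3\theta_k}=0.$$

With only two hyperplanes through $\zeta$, this would force a right angle. So there are at least three. For each choice of the first hyperplane, the cosines must then take both signs. It follows that the corresponding real lines $\{w\in P:\alpha\cdot w=\operatorname{Im}c\}$ divide $P$ into acute sectors with vertex $\operatorname{Im}\zeta$.

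None of these lines contains $0$. So $0$ lies in an acute sector
$$\{\alpha\cdot w<q,\ \alpha'\cdot w<q'\},\qquad q,q'>0,\quad \alpha\cdot\alpha'<0,$$
bounded by two of them. Its vertex satisfies
$$|\operatorname{Im}\zeta|^2=\frac{q^2+q'^2-2qq'\,\alpha\cdot\alpha'}{1-(\alpha\cdot\alpha')^2}.$$
Replace the second hyperplane by its conjugate, which is also polar. The real part of the crossing point is unchanged, while $q'$ changes sign. This gives an oblique crossing of smaller norm, a contradiction.

For the second claim, consider
$$R(y,z)=U(y_1,y')-U(z_1,y')-U(y_1,z')+U(z_1,z').$$
Every double-pole term of $U$ depends on $y_1$ alone or on $y'$ alone. These terms cancel, so $R$ is entire. By Lemma 6(a), $U-V$ cancels as well. Since $|R|^{1/2}$ is subharmonic, (4) shows that $R$ is a polynomial of degree at most three.

For $j\ge2$, the function $\partial_1\partial_jU$ is therefore real and affine. It vanishes on $\Pi$ by Lemma 6(a), so it is zero. ∎

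The next lemma uses two results on a meromorphic function $F$ of finite order $\rho$; see Eremenko (2021, Theorems 1 and 2).

- The inverse of $F$ has at most $\max(1,2\rho)$ direct singularities (Denjoy-Carleman-Ahlfors).
- An indirect singularity over a value $w$ is a limit of critical points whose critical values differ from $w$ and tend to $w$ (Bergweiler and Eremenko, 1995).

**Lemma 8.** *Let $h$ be entire on $\mathbb C$, of order at most two, and positive on $\mathbb R$. Suppose $h^{-2}$ has no residues and is integrable on neither half-line. Then $h$ has no zeros.*

*Proof.* The function $F(z)=\int_0^zh^{-2}$ is meromorphic and maps $\mathbb R$ homeomorphically onto $\mathbb R$. Its order equals that of $F'$, so it is at most two. We must show that $F$ has no poles. If $F$ is rational, then $h$ is a polynomial, and non-integrability makes it constant. So assume $F$ is transcendental.

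Since $F'$ has no zeros, the only possible critical value is $\infty$. By the two quoted results, the inverse has at most four transcendental singularities. The set of singular values is thus finite, so all these singularities are logarithmic and have simply connected tracts.

The two ends of $\mathbb R$ lie in tracts over $\infty$, and these tracts are distinct. Indeed, a common tract would be symmetric under conjugation and would contain a path from the positive to the negative axis. That path and its reflection would wind around $0$, which lies outside the tract.

At most two singularities remain. A small tract over a finite value misses $\mathbb R$, because $F|_{\mathbb R}$ is proper. By symmetry, either there are no such tracts or there is exactly one in each half-plane.

Let $\mathcal S$ be the set of finite asymptotic values. Over $\mathbb C\setminus\mathcal S$, the map $F$ is a connected covering, so its monodromy is transitive. If $\mathcal S$ were empty, $F$ would be injective and hence rational. If $\mathcal S$ were a single real point, the monodromy would be generated by one permutation. That permutation would have an infinite cycle, from a tract, and a fixed point, from the real preimage. This contradicts transitivity. Hence $\mathcal S=\{w,\bar w\}$ with $w\notin\mathbb R$.

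Slit the plane along the vertical rays from $w$ and $\bar w$ that point away from $\mathbb R$. Call the components of the preimage of the slit plane *sheets*. One sheet $S_0$ contains $\mathbb R$, and every other sheet lies in a single half-plane.

Positive loops around $w$ and $\bar w$ give permutations $\pi_1$ and $\pi_2$ of the sheets. Each has one infinite cycle, made of the sheets that meet its tract, and fixes all other sheets. Only $S_0$ can meet both tracts. By transitivity, the two cycles cover all sheets and intersect exactly in $S_0$.

Give the sheets $\pi_1^kS_0$ and $\pi_2^kS_0$ the index $k$. The product $\pi_1\pi_2$ strictly increases the index, so it has no finite cycle. But this product is the monodromy around $\infty$, and a pole would give a finite cycle. ∎

**Lemma 9.** *If $U$ is entire, then $\beta$ is linear and $U$ is a polynomial of degree at most two.*

*Proof.* By (4), $V$ is a polynomial of degree at most three, so $\deg U\le4$. Induction in (6) shows that $\lambda_j$ is a polynomial of degree at most $j+3$. Since
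$$a/a_0=\exp\sum_{j\ge1}s^j\lambda_j,$$
each $a_j/a_0$ is a polynomial. Lemmas 2(b) and 3 bound it by $C^{j+1}e^{C|v|^2}$.

Suppose $d=\deg\lambda_1\ge3$. For $j\ge2$ we have $j+3<jd$. So the part of $a_j/a_0$ of degree $jd$ is $\lambda_{1,d}^{\,j}/j!$. Cauchy's estimate at radius $\sqrt{jd}$ gives
$$\|\lambda_{1,d}\|^j/j!\le C^{j+1}(jd)^{-jd/2},$$
which fails for large $j$. Hence $\deg\lambda_1\le2$.

By (6), $\frac12\omega_0\cdot\omega_0-U$ has degree at most two for each $x\in O$. Subtracting the case $x=0$ shows that $\beta\cdot\nabla g_x$ has degree at most two.

Let $\hat\beta$ be the quadratic part of $\beta$. By (2), the quadratic part of $g_x$ is $-x\cdot\hat\beta/2$. Therefore
$$\sum_{i,j}x_i\,\hat\beta_j(y)\,\partial_j\hat\beta_i(y)=0$$
for $x\in O$, and so for all $x$. Differentiating $y\cdot\hat\beta=0$ gives $\sum_iy_i\partial_j\hat\beta_i=-\hat\beta_j$. Taking $x=y$ real yields $|\hat\beta|^2=0$. Now (2) shows that $\beta$ is linear, and the case $x=0$ bounds the degree of $U$. ∎

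Drifts with constant curl and quadratic $U$ are familiar from nonlinear filtering (Beneš, 1981; Yau, 1994). The last lemma identifies the recurrent ones.

**Lemma 10.** *Let $\mu=\nabla\log h+\beta$, with $h$ smooth and positive, $\beta$ linear and $y\cdot\beta=0$. If $U$ is a polynomial of degree at most two and $X$ is recurrent, then $\mu$ is affine.*

*Proof.* For a real polynomial $\psi$ of degree at most two with $\psi(0)=0$, put
$$\mathcal N\psi=\tfrac12|\nabla\psi+\beta|^2+\tfrac12\nabla^2\psi-U.$$
Then $\mathcal L(e^\psi/h)=(e^\psi/h)\,\mathcal N\psi$. It suffices to find $\psi$ with $\mathcal N\psi\le0$, since recurrence then makes $e^\psi/h$ constant.

Let $\rho$ be a nondegenerate Gaussian density and let $\zeta=-\nabla\log\rho$. Test the equation $\operatorname{div}\mu+|\mu|^2=2U$ against $\chi^2\rho$, where the cutoffs $\chi$ increase to one and $\|\nabla\chi\|_\infty\to0$. The Cauchy-Schwarz inequality gives $\mu\in L^2(\rho)$, and in the limit
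$$\mathbb E_\rho(|\mu|^2+\mu\cdot\zeta)=2\,\mathbb E_\rho U.$$

Let $\bar\mu$ be the projection of $\mu$ onto affine fields in $L^2(\rho)$. Then $\partial_j\bar\mu_i=\mathbb E_\rho(\mu_i\zeta_j)$. Integration by parts shows that $\bar\mu$ has the same constant curl as $\mu$. So $\bar\mu=\nabla\psi+\beta$ for some $\psi$, and
$$2\,\mathbb E_\rho\mathcal N\psi=\mathbb E_\rho|\bar\mu|^2-\mathbb E_\rho|\mu|^2\le0.$$
Since $\mathcal N\psi$ has degree at most two, we get $\inf_\psi\mathbb E_\rho\mathcal N\psi\le0$ for every probability law $\rho$ with finite, nondegenerate covariance.

For probability laws $\rho$ on the closed ball of radius $n$, consider
$$\int\mathbb E\,\mathcal N\psi(y+Z/n)\,\rho(dy).$$
This is convex and continuous in $\psi$. It is affine and continuous in $\rho$, which ranges over a compact convex set. The minimax theorem (Sion, 1958) allows us to exchange the infimum and supremum. Hence there is a $\psi_n$ with $\mathbb E\,\mathcal N\psi_n(y+Z/n)\le1/n$ for $|y|\le n$.

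Since $|\nabla\psi_n+\beta|^2$ is convex in $y$, we obtain $\mathcal N\psi_n\le C/n$ on that ball. Integrate this over the unit ball. The gradient term is a positive definite quadratic form in the coefficients of $\psi_n$, up to terms that are at most linear. So the coefficients stay bounded, and any limit point $\psi$ satisfies $\mathcal N\psi\le0$. ∎

### A.3 The Proofs

We first record the structure of $W$. Write
$$e^{s(\partial_t+\mathcal L)}e^{\xi\cdot y}=\exp\sum_{N\ge0}s^Nc_N,\qquad c_0=\xi\cdot y.$$
Then
$$(N+1)c_{N+1}=(\partial_t+\mathcal L)c_N+\tfrac12\sum_{i+j=N}\nabla c_i^\top\nu\nabla c_j.$$
By induction, $c_N$ has degree at most $N+1$ in $\xi$. For $N=1,2,3$, its part of degree $N+1$ is $\gamma_N$. For the standard mollifier,
$$\log W=s\,\xi\cdot\mu(t,x)+\sum_{N\ge2}s^Nc_N(t,x,\xi).\tag{9}$$
In particular $\deg W_N\le3N/2$, which recovers Lemma 2 of Yang, Chen and Wan (2017).

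**Proof of Theorem 1.** Taking the Fourier transform of $G$ gives
$$\int e^{i\zeta\cdot(x'-x)}T_N(x')\,dx'=\Delta^Ne^{\Delta\ell(i\zeta)}W_N(i\zeta).\tag{10}$$
Let $z=(x'-x-\Delta\mu_0)/\sqrt\Delta$ and $Y\sim N(0,\nu_0^{-1})$. Inverting (10) gives
$$T_N=\Delta^{-m/2}\phi(z;\nu_0)\,Q_N(z),\qquad Q_N(z)=\sum_k\Delta^{N-k/2}\,\mathbb E\,W_{N,k}(\nu_0^{-1}z+iY).\tag{11}$$
Both the integral and the supremum of $|z|^k\phi(z;\nu_0)$ are at most $C^{k+1}k^{k/2}$. So if $(Q_N)$ is tame, Lemma 1(c) bounds both norms of $T_N$ geometrically.

(a) A geometric bound on $\|T_N\|_\infty$ makes $(Q_N)$ tame by Lemma 1(b), and so gives a geometric bound on $\|T_N\|_1$. By (10) and Lemma 1(b), the latter makes $W$ tame. Then $M$ is tame.

(b) For $\Delta\le1$ and $k\le3N/2$, we have $\Delta^{N-k/2}\le\Delta^{N/4}$. The last claim of Lemma 1 gives
$$|Q_N(z)|\le C^{N+1}\Delta^{N/4}e^{C|z|^2}\quad\text{on }\mathbb C^m,$$
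with $C$ independent of $\Delta$. The norm bounds follow. For small $\Delta$ the series converges locally uniformly on $\mathbb C^m$, so its sum is analytic. ∎

**Proof of Theorem 2.** Let $n\in\{2,3\}$ be the least index with $\gamma_n\ne0$ at $(t,x)$. Among the terms of (9), the ratio of the degree in $\xi$ to the power of $s$ is maximized only by $s^n\gamma_n$. Hence
$$W_{nj,(n+1)j}=\gamma_n^{\,j}/j!.$$
Since $n+1>2$, this violates Lemma 1(c).

By (11), $Q_N$ is a real polynomial of degree at most $2N$ in $(\sqrt\Delta,z)$. Take $j$ even, $N=nj$ and $k=(n+1)j$. The coefficient of $\Delta^{N-k/2}z^0$ has modulus
$$\mathbb E\,\gamma_n(Y)^j/j!\ \ge\ C^{-j}j^{(n-1)j/2}\ \ge\ C^{-N}N^{N/4}.\tag{12}$$
The first inequality follows from polar coordinates and Jensen's inequality on the sphere.

The inequality of Brudnyi and Ganzburg (1973) states that, for a real polynomial $Q$ of degree $d$ and a measurable subset $E$ of a convex body $\mathcal K\subset\mathbb R^r$,
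$$\sup_{\mathcal K}|Q|\le(4r|\mathcal K|/|E|)^d\sup_E|Q|.$$
Suppose the asserted lower bound failed on a set of positive measure. Then for some $\delta<1/4$ we would have $|Q_N|\le CN^{\delta N}$, for all $N$, on a bounded set of positive measure. The quoted inequality on a centered cube, followed by the Bernstein and Cauchy estimates of Lemma 1, would bound all coefficients of $Q_N$ by $C^{N+1}N^{\delta N}$. This contradicts (12).

Finally, if $\gamma_2$ and $\gamma_3$ vanish on $D$, then $\nabla\gamma_1^\top\nu\nabla\gamma_1=0$. So $\nabla\gamma_1=0$ for all real $\xi$, and $\nu(t,\cdot)$ is constant. ∎

**Proof of Theorem 3.** Theorem 4(a), proved independently below, shows that (iii) implies (ii). Clearly (ii) implies (i). By Theorem 1, it remains to deduce (iii) in two cases: the model is tame everywhere, or its coefficients are analytic and it is tame on a non-null set.

*Step 1: reduction to (H).* In both cases Theorem 2 shows that $\gamma_2$ and $\gamma_3$ vanish identically, so $\nu$ is constant. After an affine change of coordinates, $\nu=I$ and the set $O$ of tame states contains $0$. In the analytic case, (H) follows from Lemma 3.

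In the smooth case, consider $r\mapsto E_x(x+rv)$ for real $x$ and $v$. By Lemma 3 applied at each point of this line, its Taylor series at every point has infinite radius of convergence. Pringsheim's theorem, proved by Boas (1935), states that a $C^\infty$ function on an interval is analytic if these radii are bounded away from zero. So (H) holds again.

*Step 2: if $m=1$, then $h$ has no zeros.* The scale function is $\int h^{-2}$. The claim follows from recurrence and Lemmas 3, 6(b) and 8.

*Step 3: $U$ is entire.* For $m=1$ this follows from Step 2. For $m\ge2$, suppose there is a polar hyperplane, and rotate it to $\{y_1=c\}$. By Lemmas 6 and 7, $\beta_1=0$, $\partial_1\beta=0$ and $U=U_1(y_1)+U_2(y')$.

For $f\ge0$ and a Brownian motion $B$ started at $x$, Girsanov's formula gives
$$P_sf(x)=\frac1{h(x)}\,\mathbb E\Big[(hf)(B_s)\exp\Big(\int_0^s\beta(B)\circ dB-\int_0^sU(B_r)\,dr\Big)\Big].$$
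The exponential factors into a functional of the first coordinate and a functional of the others. Hence
$$P_sf=h^{-1}S^1_sS^2_s(hf),$$
where $S^1$ and $S^2$ are commuting positive semigroups acting on $y_1$ and $y'$ respectively.

Since $P_r1=1$, Tonelli's theorem shows that $h^{-1}S^1_sh$ is invariant under every $P_r$. By recurrence it is constant. The constant is finite because $S_s^2S_s^1h=h$. By the semigroup property, $S^1_sh=e^{\lambda s}h$ for some real $\lambda$. So
$$e^{-\lambda s-\int_0^sU_1(B^1_r)dr}\,h(B_s^1,y')$$
is a martingale, and Itô's formula gives
$$\tfrac12\partial_1^2h=(U_1+\lambda)h.$$

This ordinary differential equation continues to complex $y_1$. Its exponents at $c$ are $n$ and $1-n<0$. Its solutions that are holomorphic at $c$ therefore form a one-dimensional space. Hence $h=h_1(y_1)h_2(y')$ with $h_1(c)=0$.

It follows that $X_1$ is an autonomous scalar diffusion with drift $h_1'/h_1$. It is recurrent. It satisfies (H) on the projection of $O$, because its series $M$ is the restriction of the original one to the first coordinate axis. By Step 2, $h_1$ has no zeros, a contradiction.

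*Step 4.* Since $U$ is entire, Lemmas 9 and 10 show that $\mu$ is affine. ∎

**Proof of Theorem 4.** Put
$$\Psi(s,\zeta)=e^{-(\Delta-s)\zeta^\top\nu\zeta/2}\,\mathbb E^{t,x}e^{i\zeta\cdot(X(t+s)-x)}.$$
Suppose that for some $R>\Delta$ and $\varepsilon>0$, this function extends holomorphically with
$$|\Psi(s,\zeta)|\le Ce^{-\varepsilon|\zeta|^2}\quad\text{for }|s|\le R,\ |\operatorname{Im}\zeta|\le1.\tag{13}$$
By (10), the Fourier transform of $T_N$ is $\Delta^N$ times the $N$-th Taylor coefficient of $\Psi$ in $s$. Cauchy's estimate and a contour shift give $|T_N(x')|\le C(\Delta/R)^Ne^{-|x'-x|}$. The sum has Fourier transform $\Psi(\Delta,\cdot)$, so it equals $p$. Thus (13) suffices for convergence.

(a) Change coordinates so that $\nu=I$. The mean of the increment is entire in $s$, and its covariance is $\Sigma(s)=\int_0^se^{Ar}e^{A^\top r}dr$. The quadratic form in $\Psi$ has matrix $\Delta I+\Sigma(s)-sI$. If $A=0$, then (13) is immediate. Otherwise, for complex $s$,
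$$\|\Sigma(s)-sI\|\le\frac{e^{2\|A\||s|}-1-2\|A\||s|}{2\|A\|}.$$
At $|s|=\Delta$, the right side is less than $\Delta$ exactly when $\Delta\|A\|<c_*$. This proves (13) for some $R>\Delta$.

For divergence, take a real unit vector $\omega$ with $A^\top\omega=-\kappa\omega$. For real $s$ and $r$,
$$|\Psi(s,r\omega)|=e^{-r^2q(s)/2},\qquad q(s)=\Delta-s+\frac{1-e^{-2\kappa s}}{2\kappa}.$$
If $\kappa\Delta>c_*$, then $q(s)<0$ for some $s\in(-\Delta,0)$, so $\Psi(s,\cdot)$ is unbounded on $\mathbb R^m$. But (10) gives $|\Psi(s,\cdot)|\le\sum_N|s/\Delta|^N\|T_N\|_1$ there. So $\|T_N\|_1$ cannot be bounded.

(b) Here $a_0(v)$ is the Taylor series of $(\cosh(x+v)/\cosh x)^\theta$. It is entire only when $\theta$ is a nonnegative integer, so Lemma 3 proves the negative claim.

Let $\theta=n$ be such an integer. We use a classical intertwining relation. In the variable $r=\sinh y$, the generator is
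$$\mathcal L_n=\tfrac12(1+r^2)\partial_r^2+(n+\tfrac12)r\partial_r.$$
Thus $\partial_r\mathcal L_n=(\mathcal L_{n+1}+n+\frac12)\partial_r$, and so $\partial_r^n\mathcal L_0=(\mathcal L_n+n^2/2)\partial_r^n$.

Repeated integration against $\cosh y$ gives, for non-integer $\xi$,
$$e^{\xi y}=\partial_r^n\sum_{|k|\le n}\rho_k(\xi)e^{(\xi+k)y},$$
with rational functions $\rho_k$. The function
$$e^{-n^2s/2}\,\partial_r^n\sum_{|k|\le n}\rho_k(\xi)e^{(\xi+k)y+s(\xi+k)^2/2}$$
solves the backward equation with initial value $e^{\xi y}$. It and its derivatives grow at most exponentially in $y$. Since the drift is bounded, Itô's formula identifies it with $\mathbb E^ye^{\xi X(s)}$. Hence
$$W(s,\xi)=\sum_{|k|\le n}\tilde\rho_k(\xi)\,e^{sk\xi+s(k^2-n^2)/2},$$
with rational $\tilde\rho_k$ depending on $x$.

For $s>0$ the moment generating function is entire in $\xi$, so the poles of this sum cancel. By analyticity in $s$, they cancel for all complex $s$. Therefore, for every $R$, we have $|W(s,\xi)|\le C_Re^{C_R|\xi|}$ on $|s|\le R$. This gives (13) for every $\Delta$. ∎
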